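# A Critical Quantization Step for Order Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how coarse a uniform quantizer may be if the orders of a stable autoregressive exogenous input (ARX) system are to be found from $n$ quantized outputs. With standard Gaussian noise and bounded inputs, the orders of all such systems can be estimated consistently if and only if the step satisfies $\limsup\varepsilon_n/\sqrt{\log n}\le 2$. For an individual system, the critical value of $\varepsilon_n^2/\log n$ is $4(r_0+\min|r_k|)$. Here $r_k$ is the autocovariance of the output noise, and the minimum runs over the lags with nonzero inverse autocovariance. Below this value, an estimator that needs no bounds on the orders or parameters is strongly consistent. Above it, the system cannot be distinguished from one of higher orders, even with feedback inputs, although the transfer function may remain identifiable. Exact examples illustrate the results.

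## 1 Introduction

The information in quantized data depends on where the thresholds lie. Wang, Zhang and Yin (2003) developed identification from binary sensors. Rásonyi (2016) proved consistency of maximum likelihood for a quantized Gaussian autoregression. Liu and Lin (2021) recovered variances and correlations from exceedances of a nonzero threshold. Xiao et al. (2023) approximated the error of that method and observed that correlations favor lower thresholds than variances do. Cheng and Chen (2026) obtained minimax rates for Toeplitz covariances, with the normalized threshold confined to a compact interval. Shi et al. (2026) designed quantizers for ARX and other parametric models by estimating the Fisher information numerically.

Less is known about the orders. For exact data, consistent criteria go back to Hannan and Quinn (1979) and Chen and Guo (1987). Krishnamurthy and Poor (1996) gave an order estimator for one-bit autoregressive series. Jing (2025) treated ARX systems with a uniform quantizer and proved that a penalized least squares criterion is consistent when the step is small. That result assumes known bounds on the orders, and its penalty must lie in an interval that depends on the unknown system.

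This leaves a basic question: *what is the largest step at which the orders can be found by any method?* A large step turns almost every reading into zero. Isolated nonzero readings reveal the transfer function and the variance of the output noise. A noise correlation appears only through pairs of nonzero readings, which are much rarer. The answer therefore depends on exactly which correlations are needed to determine the orders.

Relative to the works above, the contributions are the following.

- The critical step is found in closed form for every stable system. The largest step that serves all systems is $(2+o(1))\sqrt{\log n}$. We know of no earlier sharp condition on the step for order estimation.
- One estimator works up to the critical step of every system without prior information. When the step is too large, it declines to answer instead of giving wrong orders.
- The converse holds for all bounded inputs, including feedback from the quantized outputs.
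- The critical step is also found for coprime systems and for unknown noise variance.

Three known ideas are used. Inverting exceedance probabilities to obtain correlations is classical, and appears in the covariance papers above. The converse uses the Gaussian interpolation of Plackett (1954), Berman (1964) and Piterbarg (1996), adapted here to thresholds that depend on past observations. The role of vanishing inverse covariances comes from maximum entropy covariance completion (Dempster, 1972).

For a polynomial or power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of its coefficient sequence. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $d_{TV}$ is total variation distance. Positive constants $c,C$ may change from line to line. These constants, and the meaning of "large $n$", may depend on the systems and the input amplitude, but never on the step. Section 2 introduces the model, Section 3 contains the results, Section 4 gives examples, and Section 5 concludes.

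## 2 Model

We use the model of Jing (2025):
$$A(z)y_{i+1}=B(z)u_i+w_{i+1},\qquad i\ge0,\tag{1}$$
$$A(z)=1+a_1z+\dots+a_{p_0}z^{p_0},\qquad B(z)=b_1+b_2z+\dots+b_{q_0}z^{q_0-1}.$$
Here $z$ is the backward shift, $a_0=1$, $p_0\ge0$, $q_0\ge1$ and $a_{p_0}b_{q_0}\neq0$. The $w_i$ are independent $N(0,1)$ variables, $y_i=0$ for $i\le0$, and $u_i=0$ for $i<0$. The polynomials need not be coprime. A common factor cannot be cancelled, because it changes the output noise.

An experiment of length $n$ uses one known step $\varepsilon_n>0$. Its data are $u_0,\dots,u_{n-1}$ and
$$s_i=\varepsilon_n\left\lfloor \frac{y_i}{\varepsilon_n}+\frac12\right\rfloor,\qquad 1\le i\le n.\tag{2}$$
A constant step is a special case.

Write $1/A=\sum_{j\ge0}g_jz^j$ and $H=zB/A=\sum_{j\ge1}h_jz^j$. Then
$$y_i=x_i+v_i,\qquad x_i=\sum_{j=1}^{i}h_ju_{i-j},\qquad v_i=\sum_{j=0}^{i-1}g_jw_{i-j}.\tag{3}$$
For stable $A$, we have $|g_j|+|h_j|\le C\lambda^j$ with $0<\lambda<1$. Extending the noise to all integer times gives the stationary process $\bar v_i=\sum_{j\ge0}g_jw_{i-j}$, with autocovariances
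$$r_k=\sum_{j\ge0}g_jg_{j+|k|}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos k\omega}{|A(e^{\mathrm i\omega})|^2}\,d\omega .$$
Predicting $\bar v_i$ from $\bar v_{i-k}$ leaves at least the variance of $w_i$, so
$$r_0-r_k^2/r_0\ge1,\qquad k\ge1.\tag{4}$$

For a polynomial $F=\sum f_jz^j$, put
$$\alpha_k(F)=\sum_jf_jf_{j+|k|},\qquad S(F)=\{k\ge0:\alpha_k(F)\ne0\}.$$
The numbers $\alpha_k(A)$ are the inverse autocovariances of $\bar v$, and $S(A)$ contains $0$ and $p_0$. Define
$$\mu(A)=\min_{k\in S(A)}|r_k|,\qquad \boxed{\kappa(A)=4\big(r_0+\mu(A)\big).}\tag{5}$$

**Remark 2.1.** If $A=1$, then $\kappa(A)=8$. Otherwise $r_0>1$, and (4) gives $4<\kappa(A)<8r_0$. For $A=1-az$ with $0<|a|<1$, we have $\kappa(A)=4/(1-|a|)$.

## 3 Order estimation under coarse quantization

This section shows that $\kappa(A)$ is the critical value of $\varepsilon_n^2/\log n$.

### 3.1 Assumptions

**Assumption 3.1.** The polynomial $A$ has no zero in $|z|\le1$.

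**Assumption 3.2.** The inputs are independent, uniform on $[-\delta,\delta]$ with $\delta>0$, and independent of the noise.

**Assumption 3.3.** Each $u_i$ satisfies $|u_i|\le\delta$ and is a function of $s_1,\dots,s_i$ and of a random seed independent of the noise. The rule may depend on $n$, but not on the unknown system.

**Remark 3.1.** The positive results use Assumption 3.2. The negative results hold under the weaker Assumption 3.3. In both cases $|x_i|\le\Delta:=\delta\|H\|_1$.

A constant guess is right at some systems for every step, so a critical step for an individual system needs a definition that excludes guessing. We let an estimator return either a pair of orders or "undecided". It is *reliable* on a class of systems if, at every system of the class, its probability of returning a wrong pair tends to zero.

A function $\kappa$ on the class is its *critical constant* if the following hold for every sequence of steps.

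- Some reliable estimator almost surely (a.s.) returns $(p_0,q_0)$ for all large $n$, at every system with $\limsup\varepsilon_n^2/\log n<\kappa$.
- Every reliable estimator is undecided with probability tending to one, at every system with $\liminf\varepsilon_n^2/\log n>\kappa$.

### 3.2 The estimation of $p_0$ and $q_0$ below the critical step

We begin with Gaussian estimates. For $t=(t^-,t^+)$ with $t^-<t^+$, let
$$\chi_t(x)=\mathbf 1\{x\ge t^+\}-\mathbf 1\{x<t^-\}.$$
For a standard Gaussian pair $(X,X')$ with correlation $\rho$, let $G(t,t';\rho)=E[\chi_t(X)\chi_{t'}(X')]$.

**Lemma 3.1.** *The function $G$ is strictly increasing in $\rho\in(-1,1)$. Given $\bar\rho<1$ and $M>0$, there is $C$ with the following property. Let $T>0$ and $|\rho|\le\bar\rho$, and let $t,t'$ be within $M$ of $(-T,T)$ in each coordinate. Put $K=e^{C(1+T)}$ and $\Pi=e^{-T^2/(1+|\rho|)}$. Then*
$$K^{-1}e^{-T^2/2}\le E|\chi_t(X)|\le Ke^{-T^2/2},\qquad K^{-1}\Pi\le E|\chi_t(X)\chi_{t'}(X')|\le K\Pi,$$
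$$\partial_\rho G\ge K^{-1}\Pi,\qquad \|\nabla_{t,t'}G\|\le K\Pi .$$

*Proof:* See Appendix A.

Set
$$\ell=\log n,\quad m=\lceil \ell^2\rceil,\quad N=e^{\ell^{3/4}},\quad \eta=e^{-\ell^{2/3}},\quad I=\{2m+1,\dots,n\}.$$
Let $\tau$ be the least element of $\varepsilon_n(\mathbb Z+\frac12)$ that is at least $1$, so that $\tau\le\max(3,\varepsilon_n/2)$. The variables
$$\xi_i=\mathbf 1\{s_i>\tau\}-\mathbf 1\{s_i<-\tau\}=\chi_{(-\tau,\tau)}(y_i)$$
are observable. Define the set of *visible lags* by
$$V=\Big\{0\le k\le m:\ \sum_{i\in I}|\xi_i\xi_{i-k}|\ge N\Big\}.\tag{6}$$
If $V$ is nonempty, it contains $0$.

Let $\psi_i=[1,u_{i-1},\dots,u_{i-m}]^\top$. Define $\hat\beta=[\hat\beta_0,\dots,\hat\beta_m]^\top$, with $\hat\beta_0<0$, by
$$\sum_{i\in I}\psi_i\big(\mathbf 1\{\xi_i=1\}-\Phi(\hat\beta^\top\psi_i)\big)=0.\tag{7}$$
Put
$$t_i(\beta)=\Big(\beta_0-\sum_{j=1}^m\beta_ju_{i-j},\ -\beta_0-\sum_{j=1}^m\beta_ju_{i-j}\Big).$$
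For $k\in V\setminus\{0\}$, define $\hat\rho_k\in(-1,1)$ by
$$\sum_{i\in I}\Big(G\big(t_i(\hat\beta),t_{i-k}(\hat\beta);\hat\rho_k\big)-\xi_i\xi_{i-k}\Big)=0.\tag{8}$$
With $\hat\rho_0=1$, set $\hat\sigma=-\tau/\hat\beta_0$, $\hat h_j=\hat\sigma\hat\beta_j$ and $\hat r_k=\hat\sigma^2\hat\rho_k$.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold. For large $n$ and every $\varepsilon_n>0$, both of the following hold with probability at least $1-n^{-2}$.*

*(i) The set $V$ contains every $0\le k\le m$ with $\tau^2\le(r_0+|r_k|)(\ell-2\ell^{3/4})$.*

*(ii) If $V\ne\emptyset$, then (7) and (8) have unique solutions, and*
$$\max_{1\le j\le m}|\hat h_j-h_j|\le\eta^2,\qquad \max_{k\in V}|\hat r_k-r_k|\le\eta^2 .$$

*Proof:* See Appendix B.

The criterion is a residual variance computed from the visible lags alone:
$$\hat J(F)=\sum_{k\in\mathbb Z:\,|k|\in V}\alpha_k(F)\,\hat r_{|k|}.$$
Call a polynomial $F$ *admissible* if
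$$F(0)=1,\quad \deg F\le m,\quad \|F\|_1\le m,\quad S(F)\subseteq V,\quad \hat J(F)\le1+\eta.\tag{9}$$
The admissible polynomials of least degree form a compact set. Let $\hat A=\sum\hat a_jz^j$ be its lexicographically first member, and define
$$\hat p_n=\deg\hat A,\qquad \hat b_j=\sum_{l=0}^{j-1}\hat a_l\hat h_{j-l},\qquad \hat q_n=\max\{1\le j\le m:|\hat b_j|>\eta^{1/4}\}.\tag{10}$$
The estimator is undecided if $V$ is empty or any of these quantities is not uniquely defined.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $n$ be large. For every step, the estimator (10) returns a wrong pair with probability at most $n^{-2}$. If*
$$\varepsilon_n^2\le\kappa(A)\big(\log n-2(\log n)^{3/4}\big),\tag{11}$$
*it returns $(p_0,q_0)$ with probability at least $1-n^{-2}$. In particular, $(\hat p_n,\hat q_n)\to(p_0,q_0)$ a.s. whenever $\limsup\varepsilon_n^2/\log n<\kappa(A)$.*

*Proof:* If $F(0)=1$, then $(F-A)/A$ has no constant term. Parseval's identity and Young's inequality give
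$$J(F):=\sum_{k\in\mathbb Z}\alpha_k(F)r_k=\Big\|\frac FA\Big\|_2^2=1+\Big\|\frac{F-A}{A}\Big\|_2^2\ge1+\frac{\|F-A\|_2^2}{\|A\|_1^2}.\tag{12}$$
Work on the event of Lemma 3.2. Since $\sum_k|\alpha_k(F)|\le\|F\|_1^2$, every $F$ satisfying the first four conditions in (9) has
$$|\hat J(F)-J(F)|\le m^2\eta^2\le\eta/2.\tag{13}$$
As $J(A)=1$, the polynomial $A$ is admissible whenever $S(A)\subseteq V$.

Suppose first that some admissible $F$ exists. By (12) and (13), $\|F-A\|_2\le C\sqrt\eta$. Hence $|\alpha_k(F)-\alpha_k(A)|\le C\sqrt\eta$ for all $k$. For large $n$, this forces
$$\deg F\ge p_0,\qquad S(A)\subseteq S(F)\subseteq V.$$
Thus $A$ is itself admissible, and $\hat p_n=p_0$. With $b_j=0$ for $j>q_0$, the identity $AH=zB$ gives
$$|\hat b_j-b_j|\le m\eta^2+\|\hat A-A\|_2\|H\|_2\le C\sqrt\eta,\qquad j\le m.$$
Therefore $\hat q_n=q_0$. If no admissible polynomial exists, the estimator is undecided. This proves the first assertion.

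Under (11), we have $\tau^2\le(r_0+\mu(A))(\ell-2\ell^{3/4})$. Lemma 3.2(i) gives $S(A)\subseteq V$, so $A$ is admissible and the answer is correct. The last assertion follows from the Borel–Cantelli lemma. ∎

### 3.3 The failure of estimation above the critical step

The next lemma inserts a common factor that preserves the variance and all the large covariances of the output noise.

**Lemma 3.3.** *Let $A$ be stable with $p_0\ge1$, and let $\gamma>0$. Choose $L\ge p_0$ such that $|r_k|\le\mu(A)+\gamma/2$ for all $k>L$. There is a stable polynomial $D$ of degree $L+1$, with $D(0)=1$ and $\|D-1\|_1<\gamma$, such that the autocovariances $r'_k$ associated with $AD$ satisfy*
$$r_0'=r_0,\qquad \max(|r_k|,|r_k'|)\le\mu(A)+\gamma\quad\text{whenever }r'_k\ne r_k .$$

*Proof:* See Appendix C.

A coarse quantizer hides changes of this kind.

**Lemma 3.4.** *Consider two stable systems with the same $H$ and with $r_0'=r_0$. Let $\nu\ge0$ satisfy $\max(|r_k|,|r'_k|)\le\nu$ whenever $r_k\ne r_k'$. Let $P_n,P_n'$ be the laws of their data under one input rule satisfying Assumption 3.3. If $R=\varepsilon_n/2-\Delta-1\ge0$ and $n$ is large, then*
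$$d_{TV}(P_n,P'_n)\le C\Big(ne^{-R^2/(r_0+\nu)}+me^{-R^2/(2r_0)}+n^{-2}\Big),\tag{14}$$
*uniformly in the input rule.*

*Proof:* See Appendix D.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\kappa'>\kappa(A)$. There are stable polynomials $D\ne1$, with $D(0)=1$ and arbitrarily close to $1$, with the following property. The laws $P_n$ and $P'_n$ of the data from $(A,B)$ and $(AD,BD)$ satisfy*
$$d_{TV}(P_n,P_n')\le n^{-c}\tag{15}$$
*for some $c>0$, all large $n$, all steps with $\varepsilon_n^2\ge\kappa'\log n$, and all input rules satisfying Assumption 3.3.*

*Proof:* The condition on the step gives $R^2\ge(\kappa'/4-o(1))\log n$.

If $p_0\ge1$, take any $\gamma>0$ with $4(r_0+\mu(A)+\gamma)<\kappa'$, and take $D$ from Lemma 3.3. With $\nu=\mu(A)+\gamma$, each term of (14) is bounded by a negative power of $n$.

If $p_0=0$, then $\kappa'>8$. Take $D=1+dz$ with $0<|d|<1$ and $(1-d^2)\kappa'>8$. Under either system, the probability of any nonzero reading is at most $2ne^{-(1-d^2)R^2/2}$, which is bounded by a negative power of $n$. When all readings vanish, the data are the same function of the seed under both systems. This gives (15). ∎

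The two theorems combine into the main result.

**Theorem 3.3.** *(i) The critical constant of the class of all stable systems (1) is $\kappa(A)$.*

*(ii) Under Assumption 3.2, an order estimator that is consistent at every stable system exists if and only if*
$$\limsup_{n\to\infty}\frac{\varepsilon_n}{\sqrt{\log n}}\le2.\tag{16}$$
*Under (16), the estimator (10) is strongly consistent. If (16) fails, no estimator is consistent in probability at all stable systems with $p_0,q_0\le2$, for any input rule satisfying Assumption 3.3.*

*Proof:* Theorem 3.1 gives the positive part of (i). For the negative part, note that $(p_0,q_0)$ is a wrong pair for $(AD,BD)$. A reliable estimator therefore returns it with $P_n'$-probability tending to zero. By (15), the same holds under $P_n$. By reliability, the other pairs also have total $P_n$-probability tending to zero.

Sufficiency in (ii) follows from Theorem 3.1, because $\kappa(A)>4$ for every stable $A$.

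If (16) fails, there is $\kappa'>4$ with $\varepsilon_n^2\ge\kappa'\log n$ along a subsequence. Choose $a\in(0,1)$ with $4/(1-a)<\kappa'$, and put
$$A=1-az,\qquad B=1,\qquad D=1-dz,\qquad d=\frac{1-\sqrt{1+8a^2}}{2a}\in(-1,0).\tag{17}$$
Since $ad^2-d-2a=0$, the variance associated with $AD$ is
$$r_0'=\frac{1+ad}{(1-ad)(1-a^2)(1-d^2)}=\frac1{1-a^2}=r_0 .$$
Applying (4) to both systems gives $|r_k|,|r_k'|\le ar_0$ for $k\ge1$. Thus Lemma 3.4 applies with $r_0+\nu=1/(1-a)$, and $d_{TV}(P_n,P'_n)\to0$ along the subsequence. The systems have orders $(1,1)$ and $(2,2)$, so no estimator is consistent at both. ∎

### 3.4 The effect of prior information

The constant $\kappa(A)$ lies between $4r_0$ and $8r_0$. Each endpoint is itself a critical constant.

**Theorem 3.4.** *(i) The class of stable systems with coprime $A$ and $B$ has critical constant $8r_0$.*

*(ii) The class of stable systems with $w_i\sim N(0,\sigma_w^2)$ and unknown $\sigma_w>0$ has critical constant $4\sigma_w^2r_0$, where $r_0=\|1/A\|_2^2$.*

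*Proof:* (i) The estimator is undecided if $V=\emptyset$ or $\hat h$ is undefined. Otherwise it returns a pair $(p,q)$, $q\ge1$, with least $p+q$ for which some $F$ satisfies
$$F(0)=1,\quad\deg F\le p,\quad\|F\|_1\le m,\quad\Big|\sum_{l<j}f_l\hat h_{j-l}\Big|\le\eta\ \ (q<j\le m).$$
Work on the event of Lemma 3.2, with $V\neq\emptyset$. The true pair qualifies with $F=A$. If another pair with $p+q\le p_0+q_0$ qualifies, then the coefficients of $FH$ beyond degree $q$ have Euclidean norm at most $2\eta\sqrt m+Cm\lambda^m=o(1)$.

As $F$ ranges over all polynomials with $F(0)=1$ and $\deg F\le p$, these tails form a finite-dimensional affine space. This space does not contain zero. Otherwise $FB=AB_1$ with $\deg B_1\le q-1$, and coprimality would give $p\ge p_0$ and $q\ge q_0$. Its distance from zero is therefore positive. There are finitely many competing pairs, so the answer is correct for large $n$. By Lemma 3.2(i), $V\ne\emptyset$ for large $n$ when $\limsup\varepsilon_n^2/\log n<8r_0$.

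If $\liminf\varepsilon_n^2/\log n>8r_0$, all readings vanish with probability tending to one under both $(A,B)$ and $(A,zB)$. These are coprime systems with different orders, so the argument of Theorem 3.3(i) applies.

(ii) The proofs of Lemmas 3.2 and 3.4 remain valid with $r_k$ replaced by $\sigma_w^2r_k$, with changes only in constants. In Lemma 3.4 the two systems may have different values of $\sigma_w$.

Make the estimator undecided unless $V=\{0,\dots,m\}$. In (9), replace $1+\eta$ by $\hat J_{\min}+\eta$, where $\hat J_{\min}$ is the minimum of $\hat J$ under the other four conditions. As in (13), $|\hat J(F)-\sigma_w^2J(F)|\le\eta/2$, and hence $|\hat J_{\min}-\sigma_w^2|\le\eta/2$. Thus $A$ is admissible, and every admissible $F$ has $J(F)\le1+C\eta$. The proof of Theorem 3.1 now applies. Lemma 3.2(i) makes all lags visible when $\limsup\varepsilon_n^2/\log n<4\sigma_w^2r_0$.

For the converse, Remark C.1 gives a system of higher orders to which Lemma 3.4 applies with arbitrarily small $\nu$. ∎

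## 4 Numerical example

The values in this section are computed exactly, without simulation.

The example of Jing (2025) has $A=1+0.7z+0.1z^2$ and $B=1$. The Yule–Walker equations give
$$(r_0,r_1,r_2,r_3)=\tfrac1{162}(275,-175,95,-49).$$
Here $S(A)=\{0,1,2\}$ and $\mu(A)=r_2$.

| Model class | Critical value of $\varepsilon_n^2/\log n$ |
|---|---|
| Noise variance unknown | $550/81\approx6.79$ |
| Model (1) | $740/81\approx9.14$ |
| $A$ and $B$ known to be coprime | $1100/81\approx13.58$ |

The recursion $r_k=-0.7r_{k-1}-0.1r_{k-2}$ shows that $L=2$ is allowed in Lemma 3.3. The indistinguishable system then has orders $(5,4)$. Knowing the bounds $p_0,q_0\le6$ used in that paper therefore does not raise the value $740/81$.

For an explicit pair, take $a=2/7$ in (17), which gives $d=-1/2$:
$$y_{i+1}=\tfrac27y_i+u_i+w_{i+1},$$
$$y_{i+1}=-\tfrac3{14}y_i+\tfrac17y_{i-1}+u_i+\tfrac12u_{i-1}+w_{i+1}.$$
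Both have $r_0=49/45$, while their lag-one noise correlations are $2/7$ and $-1/4$. At $\varepsilon_n^2=7\log n$, each produces $n^{11/56+o(1)}$ nonzero readings on average, and Lemma 3.2 recovers their common impulse response. Nevertheless, (14) bounds the distance between the laws of their data by $n^{-1/4+o(1)}$.

## 5 Conclusion

The orders of a stable Gaussian ARX system can be recovered with a step that grows with the sample size. The limit for the whole class is $(2+o(1))\sqrt{\log n}$. For an individual system, the limit is set by the weakest noise covariance among the lags with nonzero inverse autocovariance, and bounded feedback cannot improve it.

The tuning sequences were chosen for the asymptotic proof, and no claim is made about their performance on short records. The behavior at $\varepsilon_n^2\sim\kappa(A)\log n$ outside the range (11) is not determined here. Neither is the constant for an individual system when known order bounds are too tight to admit the factor in Lemma 3.3.

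## Appendix A. Proof of Lemma 3.1

Let $\varphi_\rho$ be the density of $(X,X')$. The inequality
$$x^2-2\rho xx'+x'^2\ge(1-|\rho|)(x^2+x'^2)\tag{A.1}$$
gives $\varphi_\rho(x,x')\le C\exp\{-(x^2+x'^2)/(2(1+|\rho|))\}$.

All thresholds, and all points where $\chi_t$ or $\chi_{t'}$ is nonzero, have modulus at least $T_1=\max(T-M,0)$. We have $T_1^2\ge T^2-2MT$ and
$$\int_{|x|\ge T_1}e^{-x^2/(2a)}dx\le Ce^{-T_1^2/(2a)},\qquad 1\le a\le2.$$
Also $\partial G/\partial t^\pm=-\int\varphi_\rho(t^\pm,x')\chi_{t'}(x')\,dx'$, and symmetrically for $t'$. The three upper bounds follow.

Equality holds in (A.1) at $(T,\pm T)$, with the sign of $\rho$. Hence $\varphi_\rho\ge\Pi/K$ on the box of half-width $M+1$ centered there. This box contains a unit square on which $|\chi_t(x)\chi_{t'}(x')|=1$, which gives the lower bound for the pair. The lower bound for $E|\chi_t(X)|$ follows in the same way from a unit interval.

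Finally, $\chi_t(x)=\mathbf 1\{x\ge t^-\}+\mathbf 1\{x\ge t^+\}-1$. Plackett's (1954) identity $\partial_\rho P(X\ge a,X'\ge b)=\varphi_\rho(a,b)$ yields
$$\partial_\rho G=\sum_{a\in\{t^-,t^+\}}\ \sum_{b\in\{t'^-,t'^+\}}\varphi_\rho(a,b)>0.$$
One of these four points lies in the box, so $\partial_\rho G\ge\Pi/K$. ∎

## Appendix B. Proof of Lemma 3.2

If $\tau^2>8r_0\ell$, assertion (i) is vacuous. Moreover, $V$ is empty except with probability $2ne^{-(\tau-\Delta)^2/(2r_0)}\le n^{-2}$. We may therefore assume $\tau^2\le8r_0\ell$.

Below, $K$ denotes a factor $e^{C\sqrt\ell}$, with $C$ changing from line to line. Such a factor absorbs powers of $m$ and is eventually smaller than any fixed positive power of $N$. Put
$$\pi_k=\exp\{-\tau^2/(r_0+|r_k|)\}\le\pi_0 .$$

*Step 1: truncation.* For $i>m$, define
$$\tilde v_i=\sum_{j=0}^mg_jw_{i-j},\qquad\tilde y_i=\sum_{j=1}^mh_ju_{i-j}+\tilde v_i,\qquad\tilde\xi_i=\chi_{(-\tau,\tau)}(\tilde y_i).$$
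Then $E(y_i-\tilde y_i)^2\le C\lambda^{2m}$, and $\tilde y_i$ has a uniformly bounded density. Hence
$$P(\xi_i\ne\tilde\xi_i)\le P(|y_i-\tilde y_i|>n^{-4})+P\big(\big||\tilde y_i|-\tau\big|\le n^{-4}\big)\le Cn^{-4}.$$
At a cost of $Cn^{-3}$ in probability, we replace $\xi$ by $\tilde\xi$ throughout.

The autocovariances $\tilde r_k$ of $\tilde v$ satisfy $\sup_k|\tilde r_k-r_k|\le C\lambda^m$. Put
$$\tilde\sigma=\sqrt{\tilde r_0},\quad\tilde\rho_k=\tilde r_k/\tilde r_0,\quad T=\tau/\tilde\sigma,\quad\beta^*=[-\tau,h_1,\dots,h_m]^\top/\tilde\sigma .$$
Then $c\le T\le C\sqrt\ell$ and $\tilde\xi_i=\chi_{t_i(\beta^*)}(\tilde v_i/\tilde\sigma)$. By (4), the $|\tilde\rho_k|$ with $k\ge1$ are uniformly bounded away from $1$. Replacing $r$ by $\tilde r$ changes $\pi_k$ by a bounded factor. Lemma 3.1, applied conditionally on the inputs, gives
$$\pi_k/K\le E|\tilde\xi_i\tilde\xi_{i-k}|\le K\pi_k,\qquad0\le k\le m.\tag{B.1}$$

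*Step 2: concentration.* Suppose $\zeta_i$ is a centered function of $(u_{j-1},w_j)_{i-2m\le j\le i}$, with $|\zeta_i|\le C$ and $E\zeta_i^2\le b$. The terms in each residue class modulo $2m+1$ are independent. Bernstein's inequality bounds their sum by $C(\sqrt{nb\ell}+\ell)$ in modulus, except with probability $2n^{-3}$. Thus $|\sum_{i\in I}\zeta_i|\le K(\sqrt{nb}+1)$, except with probability $Cmn^{-3}$.

Apply this to the $O(m^2)$ scalar sums below, bounding variances by (B.1). Except with probability $Cm^3n^{-3}$,
$$\Big|\sum_{i\in I}\big(|\tilde\xi_i\tilde\xi_{i-k}|-E|\tilde\xi_i\tilde\xi_{i-k}|\big)\Big|\le K(\sqrt{n\pi_k}+1),\quad 0\le k\le m,\tag{B.2}$$
$$\Big\|\sum_{i\in I}\psi_i\big(\mathbf 1\{\tilde\xi_i=1\}-\Phi(\beta^{*\top}\psi_i)\big)\Big\|\le K(\sqrt{n\pi_0}+1),\tag{B.3}$$
$$\Big|\sum_{i\in I}\big(\tilde\xi_i\tilde\xi_{i-k}-G(t_i(\beta^*),t_{i-k}(\beta^*);\tilde\rho_k)\big)\Big|\le K(\sqrt{n\pi_k}+1),\quad1\le k\le m,\tag{B.4}$$
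$$\lambda_{\min}\Big(\sum_{i\in I}\psi_i\psi_i^\top\Big)\ge cn.\tag{B.5}$$
For (B.5), we used $E\psi_i\psi_i^\top=\mathrm{diag}(1,\delta^2/3,\dots,\delta^2/3)$ and entrywise deviations of at most $K\sqrt n$. The total excluded probability is at most $n^{-2}$.

The hypothesis of (i) says $n\pi_k\ge N^2$. By (B.1) and (B.2), it implies $k\in V$. Conversely, $k\in V$ implies $N\le K(n\pi_k+1)$, so
$$n\pi_0\ge n\pi_k\ge\sqrt N,\qquad k\in V.\tag{B.6}$$

*Step 3: equation (7).* Assume $V\ne\emptyset$, and let $\Psi'=\Phi$. Equation (7) is the stationarity condition for
$$\Lambda(\beta)=\sum_{i\in I}\big(\Psi(\beta^\top\psi_i)-\mathbf 1\{\tilde\xi_i=1\}\beta^\top\psi_i\big).$$
Its Hessian $\sum_i\varphi(\beta^\top\psi_i)\psi_i\psi_i^\top$ is positive definite by (B.5). On the ball $\|\beta-\beta^*\|\le1/m$, we have $|\beta^\top\psi_i+T|\le C$, so the least eigenvalue of the Hessian is at least $n\pi_0/K$. For $\|\beta-\beta^*\|=d\le1/m$, (B.3) gives
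$$\Lambda(\beta)-\Lambda(\beta^*)\ge-K\sqrt{n\pi_0}\,d+\frac{n\pi_0}{2K}d^2 .$$
This is positive at $d=3K^2/\sqrt{n\pi_0}$, which is less than $1/m$ by (B.6). Hence $\Lambda$ has a unique stationary point, and
$$\|\hat\beta-\beta^*\|\le K/\sqrt{n\pi_0}.\tag{B.7}$$
Since $\beta_0^*\le-c$, we get $\hat\beta_0\le-c/2$. The identity $|\hat\sigma-\tilde\sigma|=\tilde\sigma|\hat\beta_0-\beta_0^*|/|\hat\beta_0|$ shows that a bound of the form (B.7) also holds for $|\hat\sigma-\tilde\sigma|$ and $|\hat h_j-h_j|$.

*Step 4: equation (8).* Fix $k\in V\setminus\{0\}$, and let $U(\rho)$ be the left side of (8) as a function of the correlation. It is continuous and strictly increasing. By (B.4), (B.7) and the gradient bound in Lemma 3.1,
$$|U(\tilde\rho_k)|\le K\sqrt{n\pi_k}+\frac{Kn\pi_k}{\sqrt{n\pi_0}}\le K\sqrt{n\pi_k}.$$
Since $T^2/m$ is bounded, Lemma 3.1 also gives $U'(\rho)\ge n\pi_k/K$ for $|\rho-\tilde\rho_k|\le1/m$. By (B.6), $U$ therefore has a unique zero, within $K/\sqrt{n\pi_k}$ of $\tilde\rho_k$.

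All errors in (ii) are thus at most $KN^{-1/4}+C\lambda^m\le\eta^2$. ∎

## Appendix C. Proof of Lemma 3.3

Since $p_0\in S(A)$ and $|r_{p_0}|<r_0$, the minimum in (5) is attained at some $k_0\in S(A)$ with $k_0\ge1$. Write $D=1+\sum_{j=1}^{L+1}d_jz^j$, and consider the $L$ equations
$$r_k'=r_k,\qquad 0\le k\le L,\quad k\ne k_0.\tag{C.1}$$
They are smooth in $d$ near $0$ and hold at $d=0$. On cosine polynomials of degree at most $L$, use the inner product
$$\langle f,g\rangle=\frac1{2\pi}\int_{-\pi}^\pi\frac{f(\omega)g(\omega)}{|A(e^{\mathrm i\omega})|^2}\,d\omega .$$
At $d=0$, we have $\partial r_k'/\partial d_j=-2\langle\cos k\omega,\cos j\omega\rangle$.

We claim that the Jacobian of (C.1) in $(d_1,\dots,d_L)$ is invertible. A relation among its rows gives a function $f=\sum_{k\ne k_0}c_k\cos k\omega$ orthogonal to $\cos\omega,\dots,\cos L\omega$. The orthogonal complement of these $L$ functions has dimension one. It contains
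$$|A(e^{\mathrm i\omega})|^2=\alpha_0(A)+2\sum_{k=1}^{p_0}\alpha_k(A)\cos k\omega,$$
so $f$ is a multiple of $|A|^2$. But $f$ has no term in $\cos k_0\omega$, whereas $\alpha_{k_0}(A)\ne0$. Hence $f=0$, proving the claim.

The implicit function theorem now solves (C.1) for every small $d_{L+1}\ne0$, with $D\to1$ as $d_{L+1}\to0$. For small enough $d_{L+1}$, the polynomial $D$ is stable and $\|D-1\|_1<\gamma$. Uniform convergence of the spectral densities also gives $\sup_k|r_k'-r_k|\le\gamma/2$. Covariances can differ only at $k=k_0$ and $k>L$, where $|r_k|\le\mu(A)+\gamma/2$. ∎

**Remark C.1.** Suppose the noise variance is free, and allow any $p_0\ge0$. Choose $L$ with $\sigma_w^2|r_k|\le\gamma/2$ for $k>L$. Solve all the equations $\sigma_w'^2r_k'=\sigma_w^2r_k$, $0\le k\le L$, for $(\sigma_w'^2,d_1,\dots,d_L)$. Up to nonzero column factors, the Jacobian is the Gram matrix of $1,\cos\omega,\dots,\cos L\omega$, so it is invertible. The same argument gives a system of higher orders for which one may take $\nu=\gamma$ in Lemma 3.4.

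## Appendix D. Proof of Lemma 3.4

Write $\varepsilon=\varepsilon_n\ge2$. Condition on the seed, so that the input rule is deterministic. Equations (2) and (3) recursively define the record $s=s(v)$ as a function of $v\in\mathbb R^n$. This function is the same for both systems, because they share $H$. Each $x_i$ depends only on $s_1,\dots,s_{i-1}$.

*Step 1: passage to stationary noise.* Consider either system, and suppose $s(v)$ and $s(\bar v)$ first differ at time $i$. The two records then have the same $x_i$.

If $i\le m$, we use the fact that one of the two readings is nonzero. This requires $\max(|v_i|,|\bar v_i|)\ge R$, which has probability at most $4e^{-R^2/(2r_0)}$.

If $i>m$, then either $|v_i-\bar v_i|>n^{-3}$, or $y_i$ is within $n^{-3}$ of a quantizer threshold. The first event has probability at most $Cn^6\lambda^{2m}$. The second has probability at most $Cn^{-3}$, because $y_i$ is conditionally Gaussian with variance one and the thresholds are at least $2$ apart. Summing over $i$ gives
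$$P\big(s(v)\ne s(\bar v)\big)\le4me^{-R^2/(2r_0)}+Cn^{-2}.\tag{D.1}$$

*Step 2: interpolation.* Let $\Sigma,\Sigma'$ be the two stationary covariance matrices. Let $\phi_\theta$ be the centered Gaussian density with covariance $\Sigma_\theta=(1-\theta)\Sigma+\theta\Sigma'$. Both spectral densities are bounded below, so $\|\Sigma_\theta^{-1}\|\le C$ uniformly in $n$ and $\theta\in[0,1]$.

Let $f(v)$ be the indicator that $s(v)$ belongs to a given set of records. The two covariance matrices have the same diagonal. Differentiating the Gaussian characteristic function therefore gives $\partial_\theta\phi_\theta=\sum_{i<j}(r'_{j-i}-r_{j-i})\partial_i\partial_j\phi_\theta$, and
$$\frac d{d\theta}\int f\phi_\theta=\sum_{i<j}(r'_{j-i}-r_{j-i})\int f\,\partial_i\partial_j\phi_\theta .\tag{D.2}$$

*Step 3: one pair of coordinates.* Fix $i<j$ with $r'_{j-i}\ne r_{j-i}$, and fix all coordinates except $(v_i,v_j)$. The value of $s_i$ divides this plane into strips of width $\varepsilon$. Within a strip, $s_1,\dots,s_{j-1}$ and $x_j$ are constant, so $s_j$ divides the strip into squares of side $\varepsilon$. The whole record is constant on each square. Feedback only shifts the squares in one strip relative to those in another.

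The integral of $\partial_i\partial_j\phi_\theta$ over a square is the alternating sum of $\phi_\theta$ at its corners. Hence
$$\Big|\iint f\,\partial_i\partial_j\phi_\theta\,dv_i\,dv_j\Big|\le\sum_{\text{squares}}\ \sum_{\text{corners }\zeta}\phi_\theta(\zeta).\tag{D.3}$$
At every corner, both $|v_i|$ and $|v_j|$ are at least $\varepsilon/2-\Delta=R+1$.

For a displacement $d\in[-1,1]^2$ in these two coordinates,
$$\frac{\phi_\theta(\zeta+d)+\phi_\theta(\zeta-d)}2\ge\sqrt{\phi_\theta(\zeta+d)\phi_\theta(\zeta-d)}=\phi_\theta(\zeta)e^{-d^\top\Sigma_\theta^{-1}d/2}\ge c\,\phi_\theta(\zeta).$$
Thus $\phi_\theta(\zeta)\le C\int_{\zeta+[-1,1]^2}\phi_\theta\,dv_i\,dv_j$.

Each point of the plane lies in at most $36$ of these boxes, counted with multiplicity. Indeed, the squares concerned have disjoint interiors and fit in a box of side $2+2\varepsilon\le3\varepsilon$, so there are at most nine of them. Integrating (D.3) over the remaining coordinates gives
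$$\Big|\int f\,\partial_i\partial_j\phi_\theta\Big|\le C\,P_\theta(|v_i|\ge R,\ |v_j|\ge R),$$
where $P_\theta$ has density $\phi_\theta$.

On this event, one of $|v_i+v_j|$ and $|v_i-v_j|$ is at least $2R$. Both $v_i+v_j$ and $v_i-v_j$ are centered Gaussian with variance at most $2(r_0+\nu)$. The probability is therefore at most $4e^{-R^2/(r_0+\nu)}$.

Finally, $\sum_{i<j}|r'_{j-i}-r_{j-i}|\le Cn$. Integrating (D.2) over $\theta$ bounds the distance between the stationary records by $Cne^{-R^2/(r_0+\nu)}$. Adding (D.1) for both systems and averaging over the seed proves (14). ∎
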